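# Optimal rates without a nonlinearity condition for ill-posed equations with monotone polynomial operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** George and Nair [5] derived error bounds for a derivative-free iteration from a source condition at the initial guess, a range invariance condition and a smallness condition. We show that the last two conditions can be dropped, at the price of a slower rate, if the operator is a polynomial that is monotone on the whole space. We determine that rate for every index function and prove that, in each odd degree $m\ge3$, no method can improve it for this class. It is attained by a preconditioned iteration with a discrepancy rule that does not use the index function. If the derivative at the initial guess is self-adjoint, the iteration needs only values of the polynomial. For monotone operators that are analytic uniformly on bounded sets and have a self-adjoint derivative at the initial guess, a rate still exists, but it can be arbitrarily slow. For infinitely differentiable monotone operators, and for cubic polynomials that are monotone only on a ball, the source condition need not even determine the solution.

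**Keywords:** Nonlinear ill-posed equations, monotone operators, derivative-free method, source condition, order optimality, discrepancy principle

**MSC 2020:** 47H05, 47J06, 65J15, 65J20

## 1 Introduction

Let $X$ be a real Hilbert space. We are concerned with the ill-posed equation

$$F(x)=y, \tag{1.1}$$

in which $F:D(F)\subseteq X\to X$ is monotone, that is, $\langle F(u)-F(w),u-w\rangle\ge0$ for $u,w\in D(F)$. A solution $x^\dagger$ is to be approximated from an initial guess $x_0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$. The usual tool is Lavrentiev regularization,

$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.2}$$

Its rates have been studied under source conditions involving $F'(x^\dagger)$ [14], variational source conditions [6] and conditional stability estimates [2]. These hypotheses describe $F$ relative to the unknown solution.

A second line of work [5, 10, 11] uses the known operator $A:=F'(x_0)$. Its source condition is

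$$x^\dagger\in\mathcal M_\varphi:=\{x_0-\varphi(S)v:\ \|v\|\le1\}. \tag{1.3}$$

Here $S=A$ if $A$ is self-adjoint, and $S=A^*A$ is a common choice otherwise. The function $\varphi$ is an *index function*: it is continuous and strictly increasing on $[0,\infty)$, and $\varphi(0)=0$.

Building on Semenova [12], George and Nair [5] solved (1.2) by a derivative-free iteration whose step size does not depend on $\alpha$. They assumed self-adjoint derivatives, the range invariance condition

$$[F'(x)-A]v=A\,\Phi(x,v),\qquad \|\Phi(x,v)\|\le k_0\|v\|\,\|x-x_0\|, \tag{1.4}$$

and $k_0\|x^\dagger-x_0\|<1$. For $\varphi$ within the qualification of (1.2), they obtained the rate $\psi_1^{-1}(\delta)$ of the linear theory, where we write

$$\psi_m(\omega):=\omega^m\,[\varphi^{-1}(\omega)]^{(m+1)/2}. \tag{1.5}$$

Condition (1.4) carries information from $x_0$, where the source condition is posed, to $x^\dagger$, where stability is needed. As far as we know, all published rates under (1.3) assume some structural condition for this purpose; see [7] for recent work on range invariance. Our aim is to find out what (1.3) yields without one. We prove the following.

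* **Polynomials.** Let $F$ be a continuous polynomial of degree at most $m$ that is monotone on $X$. Then the rate $\psi_m^{-1}(\delta)$ is attained for every $x_0$ and every $\varphi$, by a method that does not know $\varphi$ (Theorem 5.3). For odd $m\ge3$ this rate is best possible (Theorem 6.1).
* **Analytic operators.** Let $F$ be monotone on $X$ and analytic uniformly on bounded sets, and let $S=A=A^*$. Then the error tends to zero uniformly on $\mathcal M_\varphi$ (Theorem 5.3), but no rate is common to all such $F$ (Theorem 6.2).
* **Smooth operators.** A $C^\infty$ monotone operator can be constant on a segment in $\mathcal M_\varphi$ although $A$ is injective. So can a cubic polynomial that is monotone on an arbitrarily large ball (Theorem 6.2).

For example, for cubic operators and $x_0-x^\dagger=(A^*A)^{p/2}v$, the optimal rate is $\delta^{p/(3p+2)}$ when $A$ is self-adjoint and $\delta^{p/(3p+4)}$ in general. For logarithmic source conditions the order is that of the linear theory, whatever the degree.

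The main tool is Lemma 3.2, which compares a monotone operator on parallel lines. It has relatives for gradients in finite dimensions: error bounds and quadratic lower bounds for convex polynomials [9, 13], and the description of the engulfing property by inequalities along lines [4]. Our estimates need no potential and do not depend on the dimension. The passage from a stability estimate to a rate follows a familiar idea [2, 3], and the iteration is of extragradient type [8, 15].

Section 2 introduces the iteration. Section 3 proves the estimate that replaces (1.4). Error bounds are given in Section 4, parameter choices in Section 5, and lower bounds in Section 6.

## 2 The iteration and its convergence

Let $r_0>0$ be a known bound for $\|x^\dagger-x_0\|$, and let $U$ be the closed ball with center $x_0$ and radius $r:=8r_0$. In Sections 2–5 we assume:

(i) $U\subseteq D(F)$, and $F$ is monotone and Lipschitz continuous on $U$ with constant $\beta_0$;

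(ii) $S$ is a positive semidefinite self-adjoint operator with $\|S\|\le a$, where $a>0$;

(iii) $0<\delta\le\beta_0r_0$.

We denote by $P_\lambda$ the spectral projection of $S$ for $[0,\lambda]$.

**The method.** Given $\omega\in(0,r_0]$ and $\lambda>0$, consider the continuous function that equals $3\omega/2$ on $[0,\lambda/2]$, equals $3r_0/2$ on $[\lambda,\infty)$, and is affine in between. Let $b$ be a real polynomial within $\omega/2$ of this function on $[0,a]$, and put $T:=b(S)$. Then

$$\|T\|\le2r_0,\quad \|T^{-1}\|\le\frac1\omega,\quad \|P_{\lambda/2}T\|\le2\omega,\quad \|(I-P_\lambda)T^{-1}\|\le\frac1{r_0}. \tag{2.1}$$

Let $\Pi$ be the metric projection onto $Z:=\{z:\|z\|\le4\}$. Since $x_0+TZ\subseteq U$, we may define on $Z$

$$G(z):=T[F(x_0+Tz)-y^\delta]+\gamma z,\qquad \gamma:=\delta\omega.$$

With $z_0=0$ and $\beta:=1/(10\beta_0r_0^2)$, we iterate

$$w_n=\Pi(z_n-\beta G(z_n)),\qquad z_{n+1}=\Pi(z_n-\beta G(w_n)),\qquad x^\delta_{n,\omega}=x_0+Tz_n. \tag{2.2}$$

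The step size does not depend on $\delta$, $\omega$ or $\lambda$. If $T$ were $\omega I$, then $G(z)=0$ would be (1.2) with $\alpha=\delta/\omega$.

**Remark 2.1.** The method uses values of $F$ and products with $S$. If $F$ is a polynomial of degree at most $m$, then

$$Aw=\sum_{j=1}^m\frac{(-1)^{j-1}}j\binom mj\,[F(x_0+jw)-F(x_0)].$$

So for such $F$ and $S=A=A^*$, the method is derivative-free. The other choices of $S$ below also require products with $A^*$. We make no claim that the number of evaluations is optimal.

The operator $G$ is strongly monotone with constant $\gamma\le\beta_0r_0^2$ and Lipschitz continuous with constant $5\beta_0r_0^2=1/(2\beta)$. Hence there is a unique $z_*\in Z$ with

$$\langle G(z_*),z-z_*\rangle\ge0\quad\text{for all }z\in Z. \tag{2.3}$$

Put $x^\delta_\omega:=x_0+Tz_*$. The convergence argument below is standard (cf. [15]); we include it to fix the constants.

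**Theorem 2.2.** *Each of the points $x=x^\delta_{n,\omega}$ and $x=x^\delta_\omega$ lies in $U$ and satisfies*

$$\|P_{\lambda/2}(x-x_0)\|\le8\omega. \tag{2.4}$$

*Moreover, $\|x^\delta_{n,\omega}-x^\delta_\omega\|\le8r_0(1-\beta\gamma)^{n/2}$.*

*Proof.* The first statement follows from (2.1). The two projections in (2.2) give

$$\langle z_n-\beta G(w_n)-z_{n+1},z_*-z_{n+1}\rangle\le0,\qquad \langle z_n-\beta G(z_n)-w_n,z_{n+1}-w_n\rangle\le0.$$

Adding these, we obtain

$$\begin{aligned}\|z_{n+1}-z_*\|^2\le{}&\|z_n-z_*\|^2-\|z_n-w_n\|^2-\|z_{n+1}-w_n\|^2\\&+2\beta\langle G(z_n)-G(w_n),z_{n+1}-w_n\rangle-2\beta\langle G(w_n),w_n-z_*\rangle.\end{aligned}$$

The fourth term is at most $\frac14\|z_n-w_n\|^2+\|z_{n+1}-w_n\|^2$. By (2.3), $\langle G(w_n),w_n-z_*\rangle\ge\gamma\|w_n-z_*\|^2$. Since $2\beta\gamma\le3/4$,

$$\|z_{n+1}-z_*\|^2\le\|z_n-z_*\|^2-2\beta\gamma\big(\|z_n-w_n\|^2+\|w_n-z_*\|^2\big)\le(1-\beta\gamma)\|z_n-z_*\|^2.$$

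Now use $\|z_*\|\le4$ and $\|T\|\le2r_0$. □

## 3 A nonlinearity estimate from monotonicity

The error analysis rests on the following property. We shall prove it for the classes of operators considered in this paper.

**Assumption 3.1.** There is a concave index function $\Psi$ such that

$$\langle Sh,h\rangle\le\Psi\big(\|F(x^\dagger+h)-y\|\,\|h\|\big)\quad\text{whenever }x^\dagger+h\in U. \tag{3.1}$$

We often obtain the stronger inequality

$$\langle Sh,h\rangle\le\Psi\big(\langle F(x^\dagger+h)-y,h\rangle\big)\quad\text{whenever }x^\dagger+h\in U. \tag{3.2}$$

Up to and including Theorem 3.6, $F$ is monotone on all of $X$ and Fréchet differentiable at $x_0$. Put

$$E(x,h):=\langle F(x+h)-F(x),h\rangle,\qquad V(x,h):=\langle F(x+h)-F(x-h),h\rangle.$$

Then $E\ge0$ and $V(x,h)=E(x,h)+E(x,-h)$. Also, $V(x,th)/t$ is nondecreasing in $t>0$. With $M:=4\beta_0r^2$ we have

$$E(x,h)\le\|F(x+h)-F(x)\|\,\|h\|\le M\quad\text{for }x,\,x+h\in U.$$

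**Lemma 3.2.** *For all $x,h,k\in X$,*

$$V(x+k,h)\le V(x,3h)+V(x,3k). \tag{3.3}$$

*Further, $Q_x(h,k):=\langle F(x+h)-F(x),k\rangle+\langle F(x+k)-F(x),h\rangle$ satisfies*

$$|Q_x(h,k)|\le2V(x,h)+2V(x,k). \tag{3.4}$$

*Proof.* We may take $x=0$. For $\sigma=\pm1$, monotonicity gives

$$\begin{aligned}\langle F(k+\sigma h),2\sigma h-k\rangle&\le\langle F(3\sigma h),2\sigma h-k\rangle,\\ \langle F(k+\sigma h),2k-\sigma h\rangle&\le\langle F(3k),2k-\sigma h\rangle,\\ 0&\le\langle F(3\sigma h)-F(-3k),\sigma h+k\rangle.\end{aligned}$$

Adding them with weights $2,1,2$ yields

$$3\langle F(k+\sigma h),\sigma h\rangle\le6\langle F(3\sigma h),\sigma h\rangle+\langle F(3k),2k-\sigma h\rangle-2\langle F(-3k),\sigma h+k\rangle.$$

Summing over $\sigma$, we get $3V(k,h)\le2V(0,3h)+\frac43V(0,3k)$. This proves (3.3).

The inequality $\langle F(h)-F(k),h-k\rangle\ge0$ says that $Q_0(h,k)\le E(0,h)+E(0,k)$. Apply it to the four pairs $(\pm h,\pm k)$. The four left-hand sides have sum zero. The four right-hand sides are nonnegative and have sum $2V(0,h)+2V(0,k)$. This proves (3.4). □

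The lemma allows us to work with conditions that involve only one line at a time.

**Definition 3.3.** Let $m\ge1$ and $K\ge1$. We say that $F$ is *of type $m$ with constant $K$* if

$$E(x,th)\le K|t|^{m+1}E(x,h)\quad\text{and}\quad\langle Ah,h\rangle\le KE(x_0,h)$$

for all $x,h\in X$ and $|t|\ge1$.

**Theorem 3.4.** *Let $F$ be of type $m$ with constant $K$, and put $K_1:=2\cdot3^{m+1}K^2$. If $x,\,x+h\in U$, $\tau\ge1$ and $\tau^{m+1}E(x,h)\le M$, then*

$$\langle Ah,h\rangle\le K_1M\tau^{-2}. \tag{3.5}$$

*In particular, (3.2) holds with $S=(A+A^*)/2$ and $\Psi(t)=K_1M(t/M)^{2/(m+1)}$.*

*Proof.* Let $k=x_0-x$. By Definition 3.3 and (3.3),

$$\begin{aligned}2\tau^2\langle Ah,h\rangle&\le KV(x_0,\tau h)\le K[V(x,3\tau h)+V(x,3k)]\\&\le2\cdot3^{m+1}K^2[\tau^{m+1}E(x,h)+E(x,k)]\le2K_1M.\end{aligned}$$

For the last statement take $x=x^\dagger$ and $\tau^{m+1}=M/E(x,h)$. If $E(x,h)=0$, let $\tau\to\infty$. □

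By a *polynomial of degree at most $m$* we mean an operator $F(x)=\sum_{j=0}^mF_j(x,\dots,x)$ with bounded $j$-linear maps $F_j$. We use two classical facts about a real polynomial $g$ of degree at most $m$ (see [1]).

* *Markov's inequality:* on an interval of length $\ell$, $\max|g'|\le(2m^2/\ell)\max|g|$.
* *Chebyshev's inequality:* $|g(t)|\le|4t-2|^m\max_{[0,1]}|g|$ for real $t\notin(0,1)$.

**Theorem 3.5.** *Let $F$ be a polynomial of degree at most $m$, $m\ge1$, that is monotone on $X$. Then $F$ is of type $m$ with $K=6^m$. In addition, (3.1) holds for $S=A^*A$ and for $S=AA^*$, with*

$$\Psi(t)=(K_2\beta_0r)^2(t/M)^{2/(m+1)},\qquad K_2:=64m^4K+4\sqrt{K_1}+2.$$

*Proof.* The function $g(t)=\langle F(x+th)-F(x),h\rangle$ is a nondecreasing polynomial, so $0\le g\le E(x,h)$ on $[0,1]$. For $|t|\ge1$, Chebyshev's inequality gives $E(x,th)=tg(t)\le6^m|t|^{m+1}E(x,h)$. For $x=x_0$, Markov's inequality gives $\langle Ah,h\rangle=g'(0)\le2m^2E(x_0,h)$. As $2m^2\le6^m$, the first claim follows.

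Now let $x,\,x+h\in U$ and $d:=F(x+h)-F(x)$. Let $\tau\ge1$ satisfy $\tau^{m+1}\|d\|\|h\|\le M$. For a unit vector $w$, put

$$q(t,s):=Q_x(th,\,x_0+sw-x).$$

This is a polynomial of degree at most $m$ in each variable, and $q(0,s)=0$. For $0\le t\le\tau$ and $|s|\le r$, (3.4) and the first claim give

$$|q(t,s)|\le2V(x,\tau h)+2V(x,x_0+sw-x)\le8KM.$$

Markov's inequality in $t$ yields $|q(1,s)|\le16m^2KM/\tau$. Applying it in $s$, we get

$$|\langle Aw,h\rangle+\langle d,w\rangle|=|\partial_sq(1,0)|\le\frac{16m^4KM}{r\tau}.$$

Hence $\|A^*h+d\|\le64m^4K\beta_0r/\tau$. Next,

$$\|d\|^2\le\beta_0\|d\|\|h\|\le\beta_0M\tau^{-2}=(2\beta_0r/\tau)^2.$$

Finally, $0\le A+A^*\le2\beta_0I$, so (3.5) gives

$$\|(A+A^*)h\|^2\le4\beta_0\langle Ah,h\rangle\le16K_1(\beta_0r/\tau)^2.$$

These three estimates show that $\|A^*h\|$ and $\|Ah\|$ are at most $K_2\beta_0r/\tau$. Take $x=x^\dagger$ and $\tau^{m+1}=M/(\|d\|\|h\|)$, or let $\tau\to\infty$ if $d=0$. □

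Thus, for a monotone polynomial, $\Psi$ is known explicitly from $m$, $\beta_0$ and $r_0$.

**Theorem 3.6.** *Let $F$ be monotone on $X$ and analytic uniformly on bounded sets, in the sense that for every $R$ there is $C_R$ with*

$$\|F^{(j)}(x)\|\le C_R^{\,j+1}j!\qquad(\|x\|\le R,\ j\ge0). \tag{3.6}$$

*Then (3.2) holds with $S=(A+A^*)/2$ and a concave index function $\Psi$ that does not depend on $x^\dagger\in U$.*

*Proof.* Let $\Psi_0(\varepsilon)$ be the supremum of $\langle Ah,h\rangle$ over all $x,\,x+h\in U$ with $E(x,h)\le\varepsilon$. Then $\Psi_0$ is nondecreasing and at most $M$. We show that $\Psi_0(\varepsilon)\to0$ as $\varepsilon\to0$.

Suppose that $x_n,\,x_n+h_n\in U$ and $E(x_n,h_n)\to0$. The functions $g_n(t)=\langle F(x_n+th_n)-F(x_n),h_n\rangle$ tend to zero on $[0,1]$. By (3.6), they have uniformly bounded holomorphic extensions to a complex neighborhood of any compact interval. Vitali's theorem gives $g_n(t)\to0$ for all real $t$, so $V(x_n,3th_n)\to0$. For $0<s\le t$, (3.3) yields

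$$\limsup_n\frac{V(x_0,sh_n)}s\le\limsup_n\frac{V(x_0,th_n)}t\le\frac1t\sup_{x\in U}V(x,3(x_0-x)).$$

Letting $t\to\infty$, we find that $V(x_0,sh_n)\to0$ for every $s>0$. As $s\to0$, we have $V(x_0,sh)=2s^2\langle Ah,h\rangle+o(s^2)$ uniformly for $\|h\|\le2r$. Hence $\langle Ah_n,h_n\rangle\to0$, as required.

It follows that $\Psi(t):=t+\inf_{\varepsilon>0}[\Psi_0(\varepsilon)+Mt/\varepsilon]$ is a concave index function with $\Psi\ge\Psi_0$. □

The hypotheses of [5], imposed on $U$, correspond to $m=1$. Here monotonicity on $U$ suffices.

**Proposition 3.7.** *Suppose that $F'(x)$ exists, is self-adjoint and satisfies (1.4) for all $x\in U$ and $v\in X$. If $k_0r_0<1$, then (3.2) holds with $S=A$ and $\Psi(t)=18t/(1-k_0r_0)^2$.*

*Proof.* By (1.4), $|\langle v,(F'(x)-A)h\rangle|=|\langle\Phi(x,v),Ah\rangle|\le k_0\|x-x_0\|\|v\|\|Ah\|$. Thus $(F'(x)-A)^2\le k_0^2\|x-x_0\|^2A^2$. Since the square root is operator monotone, $F'(x)\ge(1-k_0\|x-x_0\|)A$.

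Put $c=1-k_0r_0$. If $x^\dagger+h\in U$, then $\|h\|\le9r_0$. So for $0\le t<1$ the operator $F'(x^\dagger+th)$ is bounded below by $(c-9t)A$, and also by $0$. Therefore

$$\langle F(x^\dagger+h)-y,h\rangle\ge\int_0^{c/9}(c-9t)\,dt\;\langle Ah,h\rangle=\frac{c^2}{18}\langle Ah,h\rangle.\qquad\square$$

## 4 Error estimates under source conditions

Let Assumption 3.1 hold. From now on, the parameter $\lambda$ of Section 2 is taken to be

$$\lambda(\omega):=\frac{2\Psi(\delta\omega)}{\omega^2}. \tag{4.1}$$

By concavity, $\lambda(\omega)$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$, and

$$\Psi(st)\le(1+s)\Psi(t)\qquad(s,t\ge0). \tag{4.2}$$

We call $\omega>0$ *admissible* if $\|P_{\lambda(\omega)}(x^\dagger-x_0)\|\le\omega$. The value $r_0$ is admissible, and so is every value larger than an admissible one.

**Lemma 4.1.** *Let $\omega$ be admissible, and let $x\in U$ satisfy (2.4) with $\lambda=\lambda(\omega)$. Put $e=\|x-x^\dagger\|/\omega$ and $\varrho=\|F(x)-y^\delta\|/\delta$. Then*

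$$e^2\le82+(1+\varrho)e. \tag{4.3}$$

*In particular, $\varrho\le7$ implies $\|x-x^\dagger\|\le14\omega$.*

*Proof.* Let $h=x-x^\dagger$. Admissibility and (2.4) give $\|P_{\lambda/2}h\|\le9\omega$. By (3.1), (4.1) and (4.2),

$$\|(I-P_{\lambda/2})h\|^2\le\frac2\lambda\langle Sh,h\rangle\le\frac2\lambda\Psi\big((1+\varrho)e\,\delta\omega\big)\le[1+(1+\varrho)e]\,\omega^2.$$

This proves (4.3). Finally, $e^2\le82+8e$ implies $e<14$. □

We stop the iteration at

$$n_\omega:=\min\{n\ge0:\ 8\beta_0r_0(1-\beta\delta\omega)^{n/2}\le\delta\},$$

and write $u^\delta_\omega:=x^\delta_{n_\omega,\omega}$.

**Theorem 4.2.** *Let Assumption 3.1 hold and let $\omega\in(0,r_0]$ be admissible. Then*

$$\|F(u^\delta_\omega)-y^\delta\|\le7\delta\quad\text{and}\quad\|u^\delta_\omega-x^\dagger\|\le14\omega.$$

*Proof.* Let $x=x^\delta_\omega$, with $e$ and $\varrho$ as in Lemma 4.1. We first show that $\varrho\le6$. Since $Z$ is a ball, (2.3) means that

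$$T[F(x)-y^\delta]+(\gamma+\mu)z_*=0 \tag{4.4}$$

for some $\mu\ge0$, where $\mu=0$ unless $\|z_*\|=4$. By (2.1), $\varrho\delta\le4(\gamma+\mu)/\omega$. If $\mu=0$, this gives $\varrho\le4$.

Suppose that $\|z_*\|=4$, and put $z^\dagger=T^{-1}(x^\dagger-x_0)$. By admissibility and (2.1), both $P_\lambda z^\dagger$ and $(I-P_\lambda)z^\dagger$ have norm at most one. Hence $\langle z_*,z_*-z^\dagger\rangle\ge4(4-\sqrt2)\ge10$. Pairing (4.4) with $z_*-z^\dagger$ and using monotonicity, we get

$$10(\gamma+\mu)\le\langle y^\delta-F(x),x-x^\dagger\rangle\le\delta\omega e.$$

Thus $\varrho\le2e/5$. Now (4.3) gives $\frac35e^2\le82+e$, so $e<15$ and $\varrho\le6$.

By Theorem 2.2 and the choice of $n_\omega$, we have $\|F(u^\delta_\omega)-F(x)\|\le\delta$. This proves the first assertion. The second follows from Lemma 4.1. □

Given an index function $\varphi$, let $\omega_\delta$ be the unique positive solution of

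$$\omega=\varphi(\lambda(\omega)). \tag{4.5}$$

For fixed $\omega$, the right-hand side tends to zero with $\delta$. Hence $\omega_\delta\to0$ and $\lambda(\omega_\delta)=\varphi^{-1}(\omega_\delta)\to0$. Under (1.3) we have $\|P_\lambda(x^\dagger-x_0)\|\le\varphi(\lambda)$, so $\omega_\delta$ is admissible.

If $\Psi(t)=ct^{2/(m+1)}$, then (4.5) reads $\psi_m(\omega_\delta)=(2c)^{(m+1)/2}\delta$. Since $\psi_m(\omega)/\omega$ is increasing, for small $\delta$ we obtain

$$\omega_\delta\le\max\{1,(2c)^{(m+1)/2}\}\,\psi_m^{-1}(\delta). \tag{4.6}$$

For low smoothness, no preconditioner is needed. The next result concerns the solution of (1.2), which is the limit of the iteration in [5].

**Theorem 4.3.** *Assume (3.2) and (1.3), and let $\varphi(t)/\sqrt t$ be nonincreasing. If $x\in U$ solves (1.2) with $\alpha=\delta/\omega_\delta$, then $\|x-x^\dagger\|\le3\omega_\delta$.*

*Proof.* Write $\omega=\omega_\delta$, $\lambda=\lambda(\omega)$, $h=x-x^\dagger$, $E=\langle F(x)-y,h\rangle$ and $W=(\|h\|^2+E/\alpha)^{1/2}$. Pairing (1.2) with $h$ gives $W^2\le\|\varphi(S)h\|+\omega\|h\|$. The hypothesis on $\varphi$ gives $\varphi(t)^2\le\omega^2(1+t/\lambda)$. So, by (3.2) and (4.2),

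$$\|\varphi(S)h\|^2\le\omega^2\Big(\|h\|^2+\frac{\Psi(E)}\lambda\Big)\le\omega^2\Big(\|h\|^2+\frac{\omega^2}2+\frac E{2\alpha}\Big)\le\omega^2(W+\omega)^2.$$

Thus $W^2\le2\omega W+\omega^2$, and $\|h\|\le W\le3\omega$. □

## 5 Choice of the parameter

### 5.1 A priori choice

Theorem 4.2 and the admissibility of $\omega_\delta$ give the following result. It places no qualification condition on $\varphi$.

**Theorem 5.1.** *Let Assumption 3.1 and (1.3) hold, and let $\delta$ be so small that $\omega_\delta\le r_0$. Then $\|u^\delta_{\omega_\delta}-x^\dagger\|\le14\omega_\delta$.*

### 5.2 Adaptive choice

When $\varphi$ is unknown, we use a form of Morozov's discrepancy principle. Let $\omega_i:=2^{-i}r_0$, and let $N\ge0$ be the least index with $\lambda(\omega_N)\ge a$.

1. Set $i=0$ and compute $u^\delta_{\omega_0}$.
2. If $i=N$, set $k=i$ and stop.
3. Compute $u^\delta_{\omega_{i+1}}$. If $\|F(u^\delta_{\omega_{i+1}})-y^\delta\|>7\delta$, set $k=i$ and stop.
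4. Replace $i$ by $i+1$ and return to step 2.

The output is $u^\delta:=u^\delta_{\omega_k}$.

**Theorem 5.2.** *Let Assumption 3.1 hold. Then $\|u^\delta-x^\dagger\|\le28\omega$ for every admissible $\omega$ with $\lambda(\omega)\le a$. In particular, under (1.3), $\|u^\delta-x^\dagger\|\le28\omega_\delta$ for all small $\delta$.*

*Proof.* Since $\lambda(\omega)\le a$, we have $\omega\ge\omega_N$. If $\omega\le r_0$, choose $l\le N$ with $\omega\le\omega_l<2\omega$. Otherwise put $l=0$. In both cases $\omega_0,\dots,\omega_l$ are admissible. By Theorem 4.2, $k\ge l$ and $\|F(u^\delta)-y^\delta\|\le7\delta$. Since $\lambda(\omega_l)\le\lambda(\omega_k)$, (2.4) gives

$$\|P_{\lambda(\omega_l)/2}(u^\delta-x_0)\|\le\|P_{\lambda(\omega_k)/2}(u^\delta-x_0)\|\le8\omega_k\le8\omega_l.$$

Lemma 4.1, applied with $\omega_l$, yields $\|u^\delta-x^\dagger\|\le14\omega_l\le28\omega$. □

Combining this with Theorems 3.4–3.6 and (4.6), we arrive at the main result.

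**Theorem 5.3.** *Let $F$ be monotone on $X$, let $x_0\in X$ and $r_0>0$, and let $\varphi$ be any index function. Suppose that $x^\dagger\in\mathcal M_\varphi$ and $\|x^\dagger-x_0\|\le r_0$. Compute $u^\delta$ with the function $\Psi$ provided by Section 3.*

*(a) Let $F$ be a polynomial of degree at most $m$, $m\ge1$, and let $S$ be one of $(A+A^*)/2$, $A^*A$ and $AA^*$. Then there are $C,\delta_0>0$, independent of $x^\dagger$ and $y^\delta$, such that*

$$\|u^\delta-x^\dagger\|\le C\,\psi_m^{-1}(\delta)\qquad(0<\delta\le\delta_0).$$

*The constant $C$ depends only on $m$, $\beta_0$ and $r_0$.*

*(b) Let $F$ satisfy (3.6), and let $S=(A+A^*)/2$. Then $\|u^\delta-x^\dagger\|\to0$ as $\delta\to0$, uniformly in $x^\dagger$ and $y^\delta$.*

The choice $r_0=\varphi(a)$ covers all of $\mathcal M_\varphi$. For $\varphi(t)=t^p$, the rate in (a) is $\delta^{2p/(2mp+m+1)}$. If $\varphi(t)=(\ln(1/t))^{-p}$ near zero, it is of order $(\ln(1/\delta))^{-p}$. Under the hypotheses of Proposition 3.7, the same argument gives the rate $\psi_1^{-1}(\delta)$ of [5] for every index function.

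## 6 Optimality and examples

Define the minimax error by

$$\Delta_\varphi(\delta):=\inf_{\mathcal R}\ \sup\{\|\mathcal R(y^\delta)-x\|:\ x\in\mathcal M_\varphi,\ \|F(x)-y^\delta\|\le\delta\}.$$

The infimum runs over all maps $\mathcal R:X\to X$, which may depend on $F$, $x_0$, $\varphi$ and $\delta$. Taking $y^\delta=F(x_1)$ shows that

$$\Delta_\varphi(\delta)\ge\tfrac12\|x_1-x_2\|\quad\text{if }x_1,x_2\in\mathcal M_\varphi\text{ and }\|F(x_1)-F(x_2)\|\le\delta. \tag{6.1}$$

**Theorem 6.1.** *Let $m\ge3$ be odd. In each of the following cases there are a separable Hilbert space $X$, a monotone polynomial $F:X\to X$ of degree $m$ and a point $x_0$, with $A$ injective, such that*

$$\liminf_{\delta\to0}\frac{\Delta_\varphi(\delta)}{\psi_m^{-1}(\delta)}>0\quad\text{for every index function }\varphi:$$

*(a) every $F'(x)$ is self-adjoint and $S=A$;*

*(b) no self-adjointness is required, and $S=A^*A$ or $S=AA^*$.*

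Since $\varphi$ may be multiplied by any positive constant, no smallness of the source element restores the linear rate.

*Proof.* Put $\kappa=(m-1)^2$. Define $\Lambda$ on $\ell^2$ by $\Lambda e_j=\sigma_je_j$, where $\sigma_j=2^{-j}/\kappa$ for $j\ge1$. Let $0<\varepsilon\le1$.

*The block for (a).* On $Y=\mathbb R\times\ell^2$, let $F_\varepsilon$ be the gradient of the convex polynomial

$$f(\xi,u)=\frac{\xi^2}2+\frac\kappa{m+1}\big(\xi^2+\|\Lambda u\|^2\big)^{(m+1)/2}.$$

Its derivative at $(\varepsilon,0)$ is $(1+\kappa m\varepsilon^{m-1})\oplus\kappa\varepsilon^{m-1}\Lambda^2$.

*The block for (b).* On $Y=\mathbb R\times\ell^2\times\ell^2$, let $F_\varepsilon=\nabla f_\varepsilon+J$, where

$$f_\varepsilon(\xi,u,w)=f(\xi,u)+\frac\kappa{m+1}\big((\xi-\varepsilon)^2+\|w\|^2\big)^{(m+1)/2},$$

$$J(\xi,u,w)=\big((m-1)\xi^{m-2}\langle\Lambda u,w\rangle,\ \xi^{m-1}\Lambda w,\ -\xi^{m-1}\Lambda u\big).$$

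We check monotonicity. Put $\rho=(\xi^2+\|\Lambda u\|^2)^{1/2}$ and $\bar\rho=\max\{\rho,\|w\|\}$. In the direction $(\xi',u',w')$, the quadratic form of the Hessian of $f_\varepsilon$ is at least $\kappa H$, where

$$H=\bar\rho^{\,m-1}\xi'^2+\rho^{m-1}\|\Lambda u'\|^2.$$

The quadratic form of $J'$ equals

$$(m-1)(m-2)\xi^{m-3}\langle\Lambda u,w\rangle\xi'^2+2(m-1)\xi^{m-2}\xi'\langle\Lambda u',w\rangle.$$

The first term has modulus at most $(m-1)(m-2)H$. As $m\ge3$, we have $|\xi|^{m-2}\|w\|\le(\rho\bar\rho)^{(m-1)/2}$, so the second has modulus at most $(m-1)H$. These bounds add up to $\kappa H$, and hence $F_\varepsilon$ is monotone. Its derivative at $(\varepsilon,0,0)$ is

$$(1+\kappa m\varepsilon^{m-1})\oplus\varepsilon^{m-1}\begin{pmatrix}\kappa\Lambda^2&\Lambda\\-\Lambda&0\end{pmatrix}.$$

On the plane of the coordinates $(u_j,w_j)$, this is $\varepsilon^{m-1}\sigma_j$ times the sum of a rotation and a matrix of norm $\kappa\sigma_j\le1/2$. Its singular values there are at least $\varepsilon^{m-1}\sigma_j/2$.

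*The operator.* From now on we omit the component $w=0$ in case (b). Let $X$ be the orthogonal sum of countably many copies of $Y$. Put $\varepsilon_i=2^{-i}$, $F=\bigoplus_iF_{\varepsilon_i}$ and $x_0=((\varepsilon_i,0))_{i\ge1}$. The coefficients of the blocks are uniformly bounded, and their constant terms are square summable. So $F$ is a monotone polynomial of degree $m$, and $A$ is injective.

In block $i$, the $\xi$-axis reduces $S$, and $S\ge1$ on it. The $u_j$-axis in case (a), or the $(u_j,w_j)$-plane in case (b), also reduces $S$. On it we have $S\ge c_i\sigma_j^2$, where $c_i=\varepsilon_i^{2m-2}/4$.

*The lower bound.* Given $\varphi$, fix $i$ with $\varepsilon_i\le\varphi(1)/2$. For small $\delta$, put $\omega=\psi_m^{-1}(\delta)$ and $\lambda=\varphi^{-1}(\omega)$, and choose $j$ with $\lambda\le c_i\sigma_j^2<4\lambda$. Let $0<\eta\le1/2$. Obtain $x_1$ and $x_2$ from $x_0$ by replacing its $i$th block by $(0,0)$ and $(0,\eta\omega e_j)$, respectively. Both points lie in $\mathcal M_\varphi$, because their source elements have norm at most $\varepsilon_i/\varphi(1)+\eta\le1$. In both cases,

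$$\|F(x_2)-F(x_1)\|=\kappa\sigma_j^{m+1}(\eta\omega)^m\le\kappa(4/c_i)^{(m+1)/2}\eta^m\delta.$$

Fix $\eta$, independently of $\delta$, so that the right-hand side is at most $\delta$. Then (6.1) gives $\Delta_\varphi(\delta)\ge\eta\omega/2$. □

The last theorem shows what fails outside the polynomial class.

**Theorem 6.2.** *Let $X=\ell^2(\mathbb N;\mathbb R^2)$, $x_0=0$ and $S=A$. The following operators exist, each with self-adjoint derivatives and injective $A$.*

*(a) For every index function $\varphi$ and every positive function $\vartheta$ with $\vartheta(\delta)\to0$ as $\delta\to0$, there is a monotone $F:X\to X$ satisfying (3.6) with $\limsup_{\delta\to0}\Delta_\varphi(\delta)/\vartheta(\delta)=\infty$.*

*(b) For every $R>0$ there is a cubic polynomial $F$, monotone on $\{\|x\|\le R\}$, with the following property. For every index function $\varphi$, the set $\mathcal M_\varphi$ contains nontrivial segments, arbitrarily close to $x_0$, on which $F$ is constant.*

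*(c) There is a monotone $C^\infty$ operator $F:X\to X$ with the property in (b).*

*Proof.* Let $\varepsilon_j=2^{-j}$ and, for a bounded sequence of numbers $\nu_j>0$, put

$$f_j(s,t)=\tfrac12(s-\varepsilon_j)^2(1+\nu_jt^2).$$

The Hessian of $f_j$ has a positive first diagonal entry and determinant $\nu_j(s-\varepsilon_j)^2(1-3\nu_jt^2)$. It is therefore positive semidefinite for $3\nu_jt^2\le1$. At the origin it equals $\operatorname{diag}(1,\nu_j\varepsilon_j^2)$. Also, $\nabla f_j(\varepsilon_j,t)=0$ for all $t$.

All three operators will have $A=\bigoplus_j\operatorname{diag}(1,\nu_j\varepsilon_j^2)$. Let $x_j(t)$ be the point whose $j$th block is $(\varepsilon_j,t)$ and whose other blocks vanish. For large $j$,

$$x_j(t)\in\mathcal M_\varphi\quad\text{whenever }|t|\le t_j:=\tfrac12\min\{1,\varphi(\nu_j\varepsilon_j^2)\}. \tag{6.2}$$

(b) Take $\nu_j=1/(3R^2)$. Let $f$ be the sum of the $f_j$ over the blocks, and put $F=\nabla f$. Then $F$ is monotone on the ball and constant on each segment (6.2). These segments tend to $0$.

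(c) Keep this $f$. Let $\chi$ be a smooth function that equals $1$ on $[0,R^2]$ and $0$ on $[4R^2,\infty)$. Let $\theta$ be smooth, convex and nondecreasing, with $\theta=0$ on $[0,R^2/4]$ and $\theta'(R^2)>0$. The Hessian of $\chi(\|x\|^2)f(x)$ is bounded on $X$ and positive semidefinite for $\|x\|\le R$. The Hessian of $\theta(\|x\|^2)$ is positive semidefinite, and at least $2\theta'(R^2)I$ for $\|x\|\ge R$. Hence $\chi(\|x\|^2)f(x)+C\theta(\|x\|^2)$ is convex for large $C$. Its gradient agrees with $\nabla f$ near $0$.

(a) Take $\nu_j=1/(12j^2)$ and $p_j(s,t)=((s^2+t^2)/j^2)^{N_j}$, with integers $N_j\ge2$. Put $F=\bigoplus_j\nabla(f_j+p_j)$. The function $f_j$ is convex on the disc of radius $2j$. Outside that disc, its Hessian has norm at most $C(s^2+t^2)$, while the Hessian of $p_j$ is at least $2N_jj^{-4}(s^2+t^2)I$. So $f_j+p_j$ is convex once $N_j$ is large.

For $\zeta\in\mathbb C^2$ with $\|\zeta\|\le j/2$, we have $\|\nabla p_j(\zeta)\|\le2N_j4^{1-N_j}\|\zeta\|\le\|\zeta\|$. Thus $F$ extends to the complexification of $X$ as a map with polynomial coordinates that is bounded on bounded sets. It is therefore holomorphic, and Cauchy's estimates give (3.6).

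Finally, put

$$\delta_j:=\|F(x_j(t_j))-F(x_j(-t_j))\|=\|\nabla p_j(\varepsilon_j,t_j)-\nabla p_j(\varepsilon_j,-t_j)\|.$$

Since $\varepsilon_j^2+t_j^2\le1/2$, this positive number tends to zero as $N_j\to\infty$, while $t_j$ does not depend on $N_j$. Choose $N_j$ so large that, in addition, $\delta_j\le1/j$ and $\vartheta(\delta_j)\le t_j/j$. By (6.1) and (6.2), $\Delta_\varphi(\delta_j)\ge t_j\ge j\,\vartheta(\delta_j)$ for large $j$. □

We close with two non-polynomial operators to which Theorem 5.2 applies with an explicit rate.

**Example 6.3.** Let $L:X\to L^\infty(0,1)$ be bounded and linear, and let $L^*$ be its adjoint as a map into $L^2(0,1)$. For a nondecreasing $C^1$ function $g$, the operator $F(x)=L^*g(Lx)$ is monotone, and $A=L^*g'(Lx_0)L$ is self-adjoint. Take $S=A$.

If $g(s)=|s|^{m-1}s$ with real $m>1$, then $(g(s+t)-g(s))t$ is bounded above and below by positive multiples of $(|s|+|t|)^{m-1}t^2$. Hence $F$ is of type $m$, and we obtain the rate $\psi_m^{-1}(\delta)$.

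Now let $g=\arctan^3$, the nonlinearity of [5, Example 4.3]. On bounded intervals, $(g(s+t)-g(s))t\ge ct^4$ for some $c>0$. So for $x,\,x+h\in U$,

$$E(x,h)\ge c\|Lh\|_{L^4}^4\ge c\|Lh\|_{L^2}^4\ge c'\langle Ah,h\rangle^2.$$

This is (3.2) with $\Psi(t)=\sqrt{t/c'}$, and we obtain the rate $\psi_3^{-1}(\delta)$. In neither case is any condition needed on the zeros of $Lx_0$ or $Lx^\dagger$.
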